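# Convergence Rates for a BFGS Algorithm with Adaptive Smoothing for Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polak, Royset, and Womersley proved that a bounded sequence generated by their adaptive smoothing algorithms, for a finite minimax problem with $C^2$ data, has at least one stationary accumulation point. Their precision parameter grows at most linearly with the iteration count. We give a feedback rule that doubles this parameter, and combine it with a modified BFGS method applied to a logarithmically corrected exponential smoothing. The algorithm solves no subproblems or linear systems and needs no Lipschitz constants.

Suppose that the gradients are locally Lipschitz continuous and that the iterates are bounded. Then every accumulation point is stationary, and the least value of the standard optimality measure over $N$ iterations is $o(1/N)$. Under a Łojasiewicz inequality at the accumulation points, the whole sequence converges at the rates known for steepest descent on smooth functions. For $C^2$ data, the convergence is R-linear whenever some accumulation point satisfies the quadratic growth condition. Convexity, strict complementarity, and independence of the active gradients are not required. The constants depend on the numbers of variables and functions. We also show that every accumulation point of the original gradient algorithm is stationary, for $C^1$ data and without boundedness.

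**Key Words.** Finite minimax, adaptive smoothing, BFGS method, linear convergence, quadratic growth, Łojasiewicz inequality.

## 1. Introduction

We consider the problem

$$
(\mathrm P)\qquad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x),\quad Q\triangleq\{1,\dots,q\}, \tag{1}
$$

where the $f^j$ are smooth and possibly nonconvex. Let $\partial\psi(x)$ be the convex hull of the gradients $\nabla f^j(x)$ with $f^j(x)=\psi(x)$. A point is *stationary* if $0\in\partial\psi(x)$, and every local minimizer is stationary (Ref. 1, Theorem 2.1). With $\Sigma$ the unit simplex of $\mathbb R^q$, we measure stationarity by

$$
\Theta(x)\triangleq\min_{w\in\Sigma}\Big\{\sum_j w^j\big(\psi(x)-f^j(x)\big)+\tfrac12\Big\|\sum_j w^j\nabla f^j(x)\Big\|^2\Big\}. \tag{2}
$$

This is the negative of the usual optimality function (Ref. 2). It is continuous and nonnegative, and it vanishes exactly at the stationary points.

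Smoothing methods apply an unconstrained solver to an approximation such as

$$
\psi_p(x)\triangleq\frac1p\log\sum_j\exp\big(pf^j(x)\big), \tag{3}
$$

whose conditioning deteriorates as $p\to\infty$. Polak, Royset, and Womersley (Ref. 1) control $p$ by feedback. For $C^2$ data, their Theorems 3.1 and 3.2 state that a bounded sequence of gradient or stabilized Newton iterates has a stationary accumulation point. The proofs use $\sum_i1/p_i=\infty$, which their rule secures by keeping $p_i=O(i)$. This prevents linear convergence even on a problem in one variable; see Section 4. They also test a BFGS version, but do not analyze it.

Later work on smoothing added active-set strategies and complexity estimates (Refs. 3–4), subsequential convergence for more general composite problems (Ref. 5), and whole-sequence convergence of certain variable smoothing schemes with definable data (Ref. 6). To reach $\Theta\le t$, the standard bound for steepest descent on $\psi_p$ is $O(t^{-2})$ iterations. Acceleration lowers this to order $t^{-3/2}$, up to logarithms (Ref. 7). The linear rate proved in Ref. 8 for a limited-memory BFGS smoothing method concerns a fixed smoothing parameter.

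Better rates are known when a quadratic program is solved at every iteration. Such methods reach $\Theta\le t$ in $O(1/t)$ iterations (Ref. 7), converge linearly under quadratic growth or an error bound (Refs. 9–10), and admit a Łojasiewicz analysis (Ref. 11). The fast methods without such subproblems that we know of use more regularity. Examples are the multiplier method of Ref. 12, the descent-ascent method of Ref. 13, and the nearly linearly convergent method of Ref. 14; the corresponding rate results involve a strict complementarity condition. The BFGS method is often observed to converge linearly on nonsmooth problems (Ref. 15), but the theory known to us covers special cases (Ref. 16).

In this paper, we obtain the rates of the quadratic programming methods with a smoothing algorithm that uses derivatives only through the smoothed gradient. An iteration consists of a line search and $O(n^2+nq)$ further operations. For locally Lipschitz gradients and bounded iterates, Theorem 3.1 gives:

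- stationarity of every accumulation point;
- the estimate $\min_{i\le N}\Theta(x_i)=o(1/N)$;
- convergence of the whole sequence at the classical rates (Ref. 17), under a Łojasiewicz inequality.

For $C^2$ data, quadratic growth at one accumulation point already gives R-linear convergence (Corollary 3.1). We know of no earlier smoothing or BFGS-type method without subproblems that has this property. Our constants depend on $n$ and $q$, so the results do not conflict with dimension-free lower bounds such as those of Ref. 18.

Several ingredients are borrowed. Trace and determinant arguments for BFGS go back to Refs. 19–20. Adding a multiple of the step to the gradient difference is due to Li and Fukushima (Ref. 21). Rodomanov and Nesterov (Ref. 22) rescale a quasi-Newton matrix to preserve a comparison with a moving Hessian, and Ref. 23 studies BFGS on a fixed self-concordant function. Local norms and multiplier corrections come from interior point methods (Refs. 24–25); see also Ref. 26 for logarithmic coordinates under nonconvex constraints.

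The new point is that a uniform trace bound can be maintained while both the nonconvex iterate and the precision change. This bound turns the quasi-Newton decrement into a certificate of approximate stationarity for (P), and that certificate allows $p$ to be doubled safely.

Section 2 introduces the approximations. Section 3 contains the algorithm and the main theorem. Section 4 returns to the rule of Ref. 1.

## 2. Smooth Approximations

**Assumption 2.1.** Each $f^j$ is differentiable, with a locally Lipschitz continuous gradient.

Let $F\triangleq(f^1,\dots,f^q)$, and let $G(x)$ be its Jacobian. For $u\in\mathbb R^q$, set

$$
\ell(u)\triangleq\log\sum_je^{u^j},\qquad \mu^j(u)\triangleq e^{u^j-\ell(u)},\qquad \sigma^j(u)\triangleq1+\ell(u)-u^j\ge1 .
$$

Fix $\nu\in(0,1/(2q)]$, and let $\Omega(u)\triangleq\ell(u)-\nu\sum_j\log\sigma^j(u)$. Our approximation is

$$
\Psi_p(x)\triangleq\frac{\Omega(pF(x))}{p}=\psi_p(x)-\frac\nu p\sum_j\log\big(1+p(\psi_p(x)-f^j(x))\big). \tag{4}
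$$

The correction keeps the weights of nearly active functions from becoming exponentially small. We use the seminorm

$$
|v|_u^2\triangleq\min_{z\in\mathbb R}\sum_j\big((v^j-z)/\sigma^j(u)\big)^2. \tag{5}
$$

The right side is a quadratic form in $v$, and $|v|_u\le\sqrt q\,\max_j|v^j|$.

**Lemma 2.1.** The vector $w(u)\triangleq\nabla\Omega(u)$ belongs to $\Sigma$, and

$$
\nu/\sigma^j\le w^j\le\mu^j+\nu/\sigma^j, \tag{6}
$$

$$
\nu|v|_u^2\le\langle v,\Omega_{uu}(u)v\rangle\le\tfrac52|v|_u^2. \tag{7}
$$

In particular, $\Omega$ is convex. Moreover, $\nabla\Psi_p(x)=G(x)^Tw(pF(x))$.

**Proof.** Let $\bar v=\langle\mu,v\rangle$ and $b=1-\nu\sum_j1/\sigma^j\in[1/2,1]$. Differentiation gives $w^j=b\mu^j+\nu/\sigma^j$ and

$$
\langle v,\Omega_{uu}v\rangle=b\sum_j\mu^j(v^j-\bar v)^2+\nu\sum_j\big((v^j-\bar v)/\sigma^j\big)^2.
$$

Only the upper bound in (7) remains to be shown. Let $z$ attain the minimum in (5). Since $\mu^j(\sigma^j)^2=e^{1-\sigma^j}(\sigma^j)^2\le4/e<3/2$, we have

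$$
\sum_j\mu^j(v^j-\bar v)^2+(\bar v-z)^2=\sum_j\mu^j(v^j-z)^2\le\tfrac32|v|_u^2. \tag{8}
$$

The second term of the Hessian form is at most

$$
2\nu|v|_u^2+2\nu q(\bar v-z)^2\le|v|_u^2+(\bar v-z)^2.
$$

Adding the first term and using (8) gives (7). □

**Lemma 2.2.** Suppose that $|d|_u\le1/8$. Then, for all $t\in[0,1]$ and $v\in\mathbb R^q$,

$$
e^{-4|d|_u}|v|_u\le|v|_{u+td}\le e^{4|d|_u}|v|_u, \tag{9}
$$

$$
(\nu/3)|v|_u^2\le\langle v,\Omega_{uu}(u+td)v\rangle\le7|v|_u^2. \tag{10}
$$

**Proof.** Let $\xi^j(t)=\log(\sigma^j(u+td)/\sigma^j(u))$. Its derivative is $(\bar d-d^j)/\sigma^j$, evaluated at $u+td$. By (5) and (8), this has modulus at most $(1+\sqrt{3/2})|d|_{u+td}$.

As long as $\max_j|\xi^j|\le1/2$, the modulus is therefore at most

$$
(1+\sqrt{3/2})\,e^{1/2}|d|_u\le3.7|d|_u<1/2.
$$

By continuity, the value $1/2$ is never reached on $[0,1]$, and $|\xi^j|\le4|d|_u$ there. This gives (9), and (10) follows from (7) and (9). □

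**Lemma 2.3.** Let $\phi_p\triangleq p(\Psi_p-\psi)$. If $\max_j|f^j(x)|\le K$, then

$$
-\tfrac12\log(1+\log q+2pK)\le\phi_p(x)\le\log q,\qquad \phi_{2p}(x)\le\phi_p(x)+2\log q. \tag{11}
$$

Moreover, $|v|_u\le(2+\log q)|v|_{2u}$ for all $u,v\in\mathbb R^q$.

**Proof.** Since $0\le\ell(u)-\max_lu^l\le\log q$, the number $\sigma^j(u)-(\max_lu^l-u^j)$ lies in $[1,1+\log q]$. Hence,

$$
\sigma^j(u)\le(1+\log q)\sigma^j(2u),\qquad \sigma^j(2u)\le(2+\log q)\sigma^j(u).
$$

The second inequality gives the last assertion. For $u=pF(x)$,

$$
\phi_p(x)=\ell(u)-\max_lu^l-\nu\sum_j\log\sigma^j(u),
$$

and (11) follows from the preceding bounds and $\nu q\le1/2$. □

The next lemma underlies our feedback test.

**Lemma 2.4.** Let $u=pF(x)$, $g=\nabla\Psi_p(x)$, and $m>0$. Let $A$ be the symmetric matrix with $\langle h,Ah\rangle=m\|h\|^2+p|G(x)h|_u^2$. If $\langle g,A^{-1}g\rangle\le\nu^2/p$, then

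$$
\Theta(x)\le(1+\log q+m)/p.
$$

**Proof.** Let $h=A^{-1}g$ and $v=G(x)h$. Let $z$ attain the minimum in (5), and set $\eta^j=p(v^j-z)/(\sigma^j)^2$. Then $\sum_j\eta^j=0$ and

$$
g=mh+G(x)^T\eta,\qquad m\|h\|^2+\frac1p\sum_j(\sigma^j\eta^j)^2=\langle g,h\rangle\le\frac{\nu^2}p.
$$

Thus $|\eta^j|\le\nu/\sigma^j$. By (6), the vector $\tilde w=w(u)-\eta$ lies in $\Sigma$ and satisfies $\tilde w^j\le\mu^j+2\nu/\sigma^j$. Also, $\|G(x)^T\tilde w\|^2=m^2\|h\|^2\le m/p$.

Finally, $p(\psi(x)-f^j(x))\le\sigma^j-1=-\log\mu^j$, so

$$
p\sum_j\tilde w^j\big(\psi(x)-f^j(x)\big)\le-\sum_j\mu^j\log\mu^j+2\nu q\le\log q+1.
$$

Substituting $\tilde w$ in (2) proves the claim. □

We say that $\psi$ has *Łojasiewicz exponent* $\vartheta$ at $\hat x$ if, for some $c>0$,

$$
(\psi(x)-\psi(\hat x))^\vartheta\le c\,\operatorname{dist}(0,\partial\psi(x)) \tag{12}
$$

for all $x$ near $\hat x$ with $\psi(x)>\psi(\hat x)$. We say that $\psi$ has *quadratic growth* at $\hat x$ if $\psi(x)\ge\psi(\hat x)+m\|x-\hat x\|^2$ near $\hat x$, for some $m>0$. The following implication is essentially known (compare Ref. 9); we include a proof for completeness.

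**Lemma 2.5.** Suppose that the $f^j$ are $C^2$ and that $\psi$ has quadratic growth at $\hat x$. Then $\psi$ has Łojasiewicz exponent $1/2$ at $\hat x$.

**Proof.** Let $x=\hat x+d$, with $d\ne0$ so small that every function active at $x$ is active at $\hat x$. Let $\gamma=\psi(x)-\psi(\hat x)$. Write $v\in\partial\psi(x)$ as $G(x)^Tw$, with $w\in\Sigma$ supported on the indices active at $x$, and set $\hat v=G(\hat x)^Tw\in\partial\psi(\hat x)$. Second-order expansion gives, uniformly in $w$,

$$
2\gamma=\langle v,d\rangle+\langle\hat v,d\rangle+o(\|d\|^2).
$$

The polytope $\partial\psi(\hat x)$ contains $0$, so it coincides near $0$ with the cone that it generates. Hence, there is an $\epsilon>0$ such that $\epsilon\hat v/\|\hat v\|\in\partial\psi(\hat x)$ for all nonzero $\hat v\in\partial\psi(\hat x)$. Every $v'\in\partial\psi(\hat x)$ satisfies $\langle v',d\rangle\le\gamma+O(\|d\|^2)$. Consequently,

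$$
\langle\hat v,d\rangle\le(\|\hat v\|/\epsilon)\big(\gamma+O(\|d\|^2)\big).
$$

Now $\|d\|^2\le\gamma/m$ and $\|\hat v\|\le\|v\|+O(\|d\|)$. If $\|v\|$ and $\|d\|$ are below a fixed threshold, it follows that $\gamma\le\langle v,d\rangle\le\|v\|\sqrt{\gamma/m}$, which is the required inequality. If $\|v\|$ exceeds the threshold, the inequality is immediate for small $d$. □

## 3. Algorithm

Besides $p_i$ and the BFGS matrix $B_i$, the algorithm carries a damping parameter $\rho_i\ge1$. We write $u_i\triangleq p_iF(x_i)$.

**Algorithm 3.1.** Rescaled BFGS-Armijo Algorithm.

*Parameters.* $\alpha,\beta\in(0,1)$, $\omega\in(1,2]$, $\nu\in(0,1/(2q)]$, $p_0\ge1$. Set

$$
r=(\log\omega)/10,\qquad T=7/(\omega-1),\qquad\tau=\nu^2/T,\qquad\kappa=(2+\log q)^2.
$$

*Data.* $x_0\in\mathbb R^n$ and a symmetric positive definite matrix $B_0$.

*Step 0.* Set $i=0$ and $\rho_0=1$.

*Step 1.* Compute $g_i=\nabla\Psi_{p_i}(x_i)$, $h_i=-B_i^{-1}g_i$, and $\delta_i=-\langle g_i,h_i\rangle$. If

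$$
\delta_i\le\tau/p_i, \tag{13}
$$

call Subroutine 3.1 and go to Step 4.

*Step 2.* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$
\Psi_{p_i}(x_i+\lambda h_i)-\Psi_{p_i}(x_i)\le-\alpha\lambda\delta_i, \tag{14a}
$$

$$
p_i\rho_i\|\lambda h_i\|^2+|p_iF(x_i+\lambda h_i)-u_i|_{u_i}^2\le r^2. \tag{14b}
$$

Set $s_i=\lambda_ih_i$, $x_{i+1}=x_i+s_i$, $p_{i+1}=p_i$, and $\rho_{i+1}=\omega\rho_i$.

*Step 3.* Set $y_i=\nabla\Psi_{p_i}(x_{i+1})-g_i+\zeta_is_i$, where the scalar $\zeta_i$ is determined by

$$
\langle s_i,y_i\rangle=\rho_i\|s_i\|^2+\langle w(u_{i+1})-w(u_i),\,F(x_{i+1})-F(x_i)\rangle. \tag{15}
$$

Set

$$
B_{i+1}=\frac1{\omega^2}\Big(B_i-\frac{B_is_is_i^TB_i}{\langle s_i,B_is_i\rangle}+\frac{y_iy_i^T}{\langle s_i,y_i\rangle}\Big). \tag{16}
$$

*Step 4.* Increase $i$ by one and return to Step 1.

**Subroutine 3.1.** Precision Doubling.

*Substep 1.* Set $x_{i+1}=x_i$.

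*Substep 2.* If $\rho_i>1$, set $(p_{i+1},\rho_{i+1},B_{i+1})=(p_i,\rho_i/\omega,B_i/\omega)$. Otherwise, set $(p_{i+1},\rho_{i+1},B_{i+1})=(2p_i,1,B_i/\kappa)$.

We call an iteration a *descent* if (13) fails. The two cases of Substep 2 are a *reduction* and a *doubling*, respectively.

The algorithm is well defined. At a descent, $\delta_i>0$, so (14a) and (14b) hold for small $\lambda$. Convexity of $\Omega$ makes the right side of (15) positive, so $B_i$ stays positive definite. The number $\rho_i$ is always a nonnegative integer power of $\omega$. In an implementation, one stores $B_i^{-1}$ and applies the usual inverse form of (16), at a cost of $O(n^2)$ operations.

In Lemmas 3.1–3.4, we suppose that Assumption 2.1 holds and that $\{x_i\}$ is bounded. Let $X$ be a compact convex set containing the unit ball around every iterate. On $X$, let $K$ bound all $|f^j|$ and $\|\nabla f^j\|$, and let $L$ be a Lipschitz constant for all $\nabla f^j$. For the analysis only, we define

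$$
a\triangleq\max\{3/\nu,\ q(1+2L)^2,\ \operatorname{tr}B_0\}
$$

and symmetric matrices $A_i$ by

$$
\|h\|_i^2\triangleq\langle h,A_ih\rangle\triangleq a\rho_i\|h\|^2+p_i|G(x_i)h|_{u_i}^2. \tag{17}
$$

At a descent, let $\chi_i\triangleq\|h_i\|_i^2/\delta_i=\|s_i\|_i^2/\langle s_i,B_is_i\rangle$.

**Lemma 3.1.** At every descent:

(i) $A_i\preceq\omega A_{i+1}$;

(ii) $\langle y_i,A_i^{-1}y_i\rangle\le7\langle s_i,y_i\rangle$;

(iii) $\|s_i\|_i^2\le2a\langle s_i,y_i\rangle$;

(iv) $\lambda_i\ge\beta\min\{1,\ (1-\alpha)/(8\chi_i),\ r/\sqrt{2p_i\chi_i\delta_i}\}$.

**Proof.** We drop the index $i$, except on the norm (17), and mark quantities at $i+1$ by a plus sign.

Consider any $s$ with $p\|s\|^2\le1$, and let $\Delta F=F(x+s)-F(x)$. Then $x+s\in X$ and

$$
p|\Delta F-Gs|_u^2\le pqL^2\|s\|^4/4\le a\rho\|s\|^2/2.
$$

Therefore,

$$
\rho\|s\|^2+p|\Delta F|_u^2\le2\|s\|_i^2,\qquad \|s\|_i^2\le2a\rho\|s\|^2+2p|\Delta F|_u^2. \tag{18}
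$$

In (i)–(iii), $s$ is the accepted step. By (14b), $\sqrt p\|s\|\le r$ and $|u_+-u|_u\le r<1/8$, so (18) and Lemma 2.2 apply.

(i) For every $h\in\mathbb R^n$, (9) gives

$$
\sqrt p\,|Gh|_u\le e^{4r}\big(\sqrt p\,|G_+h|_{u_+}+\sqrt{pq}\,L\|s\|\|h\|\big)\le e^{4r}\big(\sqrt p\,|G_+h|_{u_+}+r\sqrt a\,\|h\|\big).
$$

Since $\rho_+\ge\rho\ge1$, we get $\|h\|_i\le e^{4r}(1+r)\|h\|_{i+1}\le\sqrt\omega\,\|h\|_{i+1}$.

(ii) Let $W=\int_0^1\Omega_{uu}(u+t(u_+-u))\,dt$. Then $\Delta w\triangleq w_+-w=pW\Delta F$. By (15),

$$
(\zeta-\rho)\|s\|^2=\langle w_+,\Delta F-G_+s\rangle-\langle w,\Delta F-Gs\rangle.
$$

As $w,w_+\in\Sigma$, this gives $|\zeta-\rho|\le L$. Hence $y=G^T\Delta w+d$, where $d=(G_+-G)^Tw_++\zeta s$ satisfies

$$
\|d\|\le(\rho+2L)\|s\|\le\sqrt a\,\rho\|s\|.
$$

By (10), (15), and two applications of the Cauchy-Schwarz inequality, every $h\in\mathbb R^n$ satisfies

$$
|\langle y,h\rangle|\le\sqrt{\langle\Delta w,\Delta F\rangle}\,\sqrt{7p}\,|Gh|_u+\sqrt\rho\,\|s\|\,\sqrt{a\rho}\,\|h\|\le\sqrt{7\langle s,y\rangle}\,\|h\|_i.
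$$

This is equivalent to (ii).

(iii) By (10), $\langle\Delta w,\Delta F\rangle\ge(\nu/3)p|\Delta F|_u^2\ge p|\Delta F|_u^2/a$. Combine this with (15) and the second inequality in (18).

(iv) Let $s=\lambda h_i$ with $0<\lambda\le r/\sqrt{2p\chi\delta}$. Then $p\|s\|_i^2\le r^2/2$, and (14b) follows from (18). By Taylor's formula for $\Omega$, together with (10) and (18),

$$
\begin{aligned}
\Psi_p(x+s)-\Psi_p(x)&\le\langle w,\Delta F\rangle+\tfrac72p|\Delta F|_u^2\\
&\le\langle g,s\rangle+\tfrac12L\|s\|^2+7\|s\|_i^2\le-\lambda\delta+8\lambda^2\chi\delta.
\end{aligned}
$$

Thus (14a) also holds if, in addition, $\lambda\le(1-\alpha)/(8\chi)$. The stepsize rule gives (iv). □

**Lemma 3.2.** For all $i$, $\operatorname{tr}(A_i^{-1}B_i)\le T$. Whenever (13) holds,

$$
\Theta(x_i)\le2a\rho_i/p_i. \tag{19}
$$

**Proof.** Let $T_i=\operatorname{tr}(A_i^{-1}B_i)$. Then $T_0\le\operatorname{tr}B_0/a\le1\le T$. At a descent, (16) and Lemma 3.1(i)–(ii) give $T_{i+1}\le(T_i+7)/\omega$, which is at most $T$ if $T_i\le T$.

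At a reduction, $A_i\preceq\omega A_{i+1}$. At a doubling, $A_i\preceq\kappa A_{i+1}$ by Lemma 2.3. In both cases, the rescaling of $B_i$ gives $T_{i+1}\le T_i$. The first claim follows by induction.

Consequently, $B_i\preceq TA_i$, and (13) implies $\langle g_i,A_i^{-1}g_i\rangle\le T\delta_i\le\nu^2/p_i$. Since $1+\log q\le q\le a$, Lemma 2.4 with $m=a\rho_i$ gives (19). □

Next, we bound the work in terms of the decreases

$$
D_i\triangleq\Psi_{p_i}(x_i)-\Psi_{p_i}(x_{i+1})\ge0.
$$

From now on, $C$ denotes constants that do not depend on the iteration or stage indices.

**Lemma 3.3.** Suppose that the iterations $0,\dots,N-1$ include $k$ doublings. Then $N$, and also the number of trial stepsizes used in these iterations, is at most

$$
C\Big(1+k+\sum_{i<N}p_iD_i\Big). \tag{20}
$$

**Proof.** Let $\mathcal S$ be the set of descents among these iterations, and let $S=|\mathcal S|$. There are at most $S$ reductions, so $N\le2S+k$.

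The matrix in parentheses in (16) has determinant $(\det B_i)\langle s_i,y_i\rangle/\langle s_i,B_is_i\rangle$. By Lemma 3.1(iii), this is at least $(\det B_i)\chi_i/(2a)$. Hence,

$$
\log\det B_N\ge\log\det B_0+\sum_{i\in\mathcal S}\log\frac{\chi_i}{2a}-3nS\log\omega-nk\log\kappa.
$$

On the other hand, $A_N\preceq\omega^S2^k(a+p_0qK^2)I$, and Lemma 3.2 gives $\log\det(A_N^{-1}B_N)\le T$. Combining these bounds, we obtain

$$
\sum_{i\in\mathcal S}\log(T\chi_i)\le S\log E+M, \tag{21}
$$

where

$$
E\triangleq2aT\omega^{4n},\qquad M\triangleq nk\log(2\kappa)+T+n\log(a+p_0qK^2)-\log\det B_0.
$$

Here $\log E\ge1$, and $M\ge0$ because $\det B_0\le a^n$.

Every term on the left of (21) is nonnegative, since $B_i\preceq TA_i$. Therefore, at most $(S+M)/2$ descents have $\chi_i>E^2$. At each remaining descent, (14a), Lemma 3.1(iv), and $p_i\delta_i>\tau$ give

$$
p_iD_i\ge c_0\triangleq\alpha\beta\min\big\{(1-\alpha)\tau/(8E^2),\ r\sqrt{\tau/2}\,/E\big\}.
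$$

Thus $S\le M+(2/c_0)\sum_{i<N}p_iD_i$, which proves the bound on $N$.

A descent uses $1+\log\lambda_i/\log\beta$ trials. If the third term attains the minimum in Lemma 3.1(iv), then

$$
\frac1{\lambda_i}\le\frac{2\chi_ip_i\lambda_i\delta_i}{\beta^2r^2}\le\frac{2\chi_ip_iD_i}{\alpha\beta^2r^2}.
$$

Hence $1/\lambda_i\le CT\chi_i(1+p_iD_i)$ in all three cases. Taking logarithms, summing, and using (21) gives the bound on the trials. □

Let $P_k\triangleq2^kp_0$. We call the set of indices $i$ with $p_i=P_k$ *stage* $k$.

**Lemma 3.4.** Every stage is finite, and $\psi(x_i)$ converges to a limit $\psi^*$. Let $i_k$ be the last index of stage $k$, let $z_k\triangleq x_{i_k}$, and let $\gamma_k\triangleq\psi(z_k)-\psi^*$. Then

$$
\Theta(z_k)\le2a/P_k, \tag{22}
$$

$$
i_k\le C\Big(1+k+\sum_{l=0}^{k-1}P_l\max\{\gamma_l,0\}\Big). \tag{23}
$$

Moreover, for $i$ in stage $k\ge1$,

$$
-Ck/P_k\le\psi(x_i)-\psi^*\le\gamma_{k-1}+Ck/P_k. \tag{24}
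$$

**Proof.** If $p_i$ were eventually constant, the sum in (20) would telescope and stay bounded as $N\to\infty$. This contradicts Lemma 3.3, so every stage is finite. Iteration $i_k$ is a doubling, so $\rho_{i_k}=1$ and (19) gives (22).

Put $z_{-1}=x_0$. By (11), $|\Psi_{P_k}-\psi|\le\epsilon_k\triangleq C(k+1)/P_k$ on $X$. Since $\Psi_{P_k}$ does not increase during stage $k$, every $i$ in that stage satisfies

$$
\psi(z_k)-2\epsilon_k\le\psi(x_i)\le\psi(z_{k-1})+2\epsilon_k.
$$

In particular, $\psi(z_k)\le\psi(z_{k-1})+2\epsilon_k$. The $\epsilon_k$ are summable and $\psi(z_k)$ is bounded. Hence $\psi(z_k)$, and then $\psi(x_i)$, converges to a limit $\psi^*$. Also,

$$
\gamma_k\ge-2\sum_{l>k}\epsilon_l\ge-C(k+1)/P_k. \tag{25}
$$

These inequalities prove (24).

With $\gamma_{-1}=\psi(x_0)-\psi^*$, we have

$$
\sum_{i<i_k}p_iD_i=\sum_{l=0}^kP_l(\gamma_{l-1}-\gamma_l)+\sum_{l=0}^k\big(\phi_{P_l}(z_{l-1})-\phi_{P_l}(z_l)\big).
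$$

The first sum on the right equals $P_0\gamma_{-1}+\sum_{l=0}^{k-1}P_l\gamma_l-P_k\gamma_k$. The second equals

$$
\phi_{P_0}(x_0)-\phi_{P_k}(z_k)+\sum_{l=0}^{k-1}\big(\phi_{2P_l}(z_l)-\phi_{P_l}(z_l)\big),
$$

which is at most $C(k+1)$ by (11). Now (20) and (25) give (23). □

**Theorem 3.1.** Let Assumption 2.1 hold, and let Algorithm 3.1 generate a bounded sequence $\{x_i\}$. Then:

(i) Every accumulation point of $\{x_i\}$ is stationary for (P).

(ii) $\min_{i\le N}\Theta(x_i)=o(1/N)$ as $N\to\infty$.

(iii) If $\psi$ has Łojasiewicz exponent $1/2$ at every accumulation point, then $\{x_i\}$ converges R-linearly to a stationary point.

(iv) If $\psi$ has Łojasiewicz exponent $\vartheta\in(1/2,1)$ at every accumulation point, then $\{x_i\}$ converges to a stationary point $\hat x$, and

$$
\|x_i-\hat x\|=O\big(i^{-(1-\vartheta)/(2\vartheta-1)}\big),\qquad|\psi(x_i)-\psi(\hat x)|=O\big(i^{-1/(2\vartheta-1)}\big).
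$$

(v) If the $f^j$ are convex, then $\psi(x_i)-\min\psi=O(1/i)$.

**Proof.** Since $\gamma_l\to0$, (23) gives $i_k/P_k\to0$. By (14b), for all $i$,

$$
\|x_{i+1}-x_i\|\le(p_i\rho_i)^{-1/2}\le p_i^{-1/2}. \tag{26}
$$

(i) Suppose that an accumulation point $\hat x$ has $\Theta(\hat x)>0$. Choose $\epsilon>0$ such that $\Theta\ge\epsilon$ on the closed ball $U$ of radius $2\epsilon$ around $\hat x$. There are arbitrarily late stages $k$ containing an index $m$ with $\|x_m-\hat x\|\le\epsilon$. For large $k$, (22) shows that $z_k\notin U$. Let $m'\in(m,i_k]$ be the first index after $m$ with $x_{m'}\notin U$.

Let $m\le i<m'$. If (13) holds, then (19) gives $\rho_i\ge\epsilon P_k/(2a)$, and so $\rho_{i+1}\ge\epsilon P_k/(4a)$. Otherwise, $\rho_{i+1}=\omega\rho_i$. By induction,

$$
\rho_i\ge\min\{\omega^{i-m},\ \epsilon P_k/(4a)\},\qquad m\le i<m'.
$$

Summing (26), we find

$$
\epsilon\le\|x_{m'}-x_m\|\le\frac{P_k^{-1/2}}{1-\omega^{-1/2}}+2\sqrt{a/\epsilon}\;\frac{i_k}{P_k}.
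$$

The right side tends to zero as $k\to\infty$, a contradiction.

(ii) If $i_k\le N<i_{k+1}$, then (22) gives

$$
N\min_{i\le N}\Theta(x_i)\le4a\,i_{k+1}/P_{k+1}\to0.
$$

For (iii) and (iv), we first show that

$$
\gamma_k\le CP_k^{-1/(2\vartheta)}. \tag{27}
$$

Let $t=\Theta(z_k)$, and let $w$ attain the minimum in (2) at $z_k$. For $\|d\|\le1$,

$$
\psi(z_k+d)\ge\langle w,F(z_k+d)\rangle\ge\psi(z_k)-t-\tfrac12(1+L)\|d\|^2.
$$

Let $d_k$ minimize $\psi(z_k+d)+(1+L)\|d\|^2$ over the unit ball. Comparison with $d=0$ gives

$$
(1+L)\|d_k\|^2\le2t,\qquad\psi(z_k)-\psi(z_k+d_k)\le2t.
$$

For large $k$, the point $d_k$ is interior. The optimality condition then yields

$$
\operatorname{dist}(0,\partial\psi(z_k+d_k))\le2(1+L)\|d_k\|\le\sqrt{8(1+L)t}.
$$

The accumulation points form a compact set on which $\psi=\psi^*$. By a finite covering, (12) holds with one constant, and with $\psi(\hat x)=\psi^*$, on a neighborhood of this set. That neighborhood contains $z_k+d_k$ for large $k$. Thus $\gamma_k\le2t+Ct^{1/(2\vartheta)}$, and (27) follows from (22).

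(iii) For $\vartheta=1/2$, (23) and (27) give $i_k\le C(k+1)$. Hence $p_i\ge2^{i/C-1}$ for all $i$. By (26), the step lengths are bounded by a decreasing geometric sequence, so $\{x_i\}$ converges R-linearly. The limit is stationary by (i).

(iv) For $\vartheta>1/2$, (23) and (27) give $i_k\le CP_k^{1-1/(2\vartheta)}$. Together with (24) and (27), this shows that

$$
p_i\ge C^{-1}i^{2\vartheta/(2\vartheta-1)},\qquad|\psi(x_i)-\psi^*|\le Cp_i^{-1/(2\vartheta)}. \tag{28}
$$

The rate for the values follows. By (26), $\|x_{i+1}-x_i\|=O(i^{-\vartheta/(2\vartheta-1)})$. Since $\vartheta/(2\vartheta-1)>1$, summing the tail gives convergence and the rate for the iterates.

(v) By (i), any accumulation point $\hat x$ minimizes $\psi$. With $t$ and $w$ as above, convexity gives

$$
\psi^*\ge\langle w,F(\hat x)\rangle\ge\psi(z_k)-t-\sqrt{2t}\,\|\hat x-z_k\|.
$$

Thus (27) holds with $\vartheta=1$. The derivation of (28) applies to this value and proves (v). □

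**Corollary 3.1.** Let the $f^j$ be $C^2$, and let Algorithm 3.1 generate a bounded sequence. If $\psi$ has quadratic growth at some accumulation point $\hat x$, then $x_i\to\hat x$ R-linearly.

**Proof.** By (26), the steps tend to zero, so the set of accumulation points is connected. By Lemma 3.4, $\psi$ is constant on this set. Quadratic growth makes $\hat x$ an isolated point of the set, which therefore equals $\{\hat x\}$. Lemma 2.5 and Theorem 3.1(iii) now apply. □

**Remark 3.1.** By Lemma 3.3, the bound (23) also holds for the number of evaluations of $F$ up to iteration $i_k$. The rates are therefore unchanged if evaluations are counted in place of iterations.

Consider the choice $\omega=1+1/n$, $\nu=1/(2q)$, $B_0=I$. Then $T=7n$, $r\ge1/(20n)$, and $E\le14e^4an$. By (22) and (23), for any $t\in(0,1]$, a point with $\Theta\le t$ is found within $C/t$ iterations. For fixed $K,L,\alpha,\beta,p_0$, the formulas in Lemma 3.3 show that this $C$ is bounded by a polynomial in $n$ and $q$.

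**Remark 3.2.** The iterates are bounded if $\psi$ has bounded level sets and

$$
\log\big(1+\psi-\min_jf^j\big)\le\psi+C\quad\text{on }\mathbb R^n.
$$

To see this, add a constant to all $f^j$ so that $\psi\ge0$. Then $-\phi_p\le(\log p+\psi+C)/2$, and so $\psi\le2\Psi_p+C$ for $p\ge1$. By (11), a doubling raises the smoothed value by at most $(2\Psi_p+\log p+C)/(4p)$, and no other iteration raises it. Since $\sum_k(1+\log P_k)/P_k<\infty$, the values $\Psi_{p_i}(x_i)$ and $\psi(x_i)$ stay bounded above.

## 4. The Original Precision-Adjustment Rule

We now return to $\psi_p$. The qualitative conclusion of Theorem 3.1 in Ref. 1 can be strengthened without changing that algorithm.

**Theorem 4.1.** Let the $f^j$ be $C^1$, and let $\alpha,\beta\in(0,1)$. Let $\{p_i\}$ be eventually nondecreasing, with $p_i\to\infty$ and $\sum_i1/p_i=\infty$. Let $x_{i+1}=x_i-\lambda_ig_i$, where $g_i=\nabla\psi_{p_i}(x_i)$ and $\lambda_i$ is the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with

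$$
\psi_{p_i}(x_i-\lambda g_i)\le\psi_{p_i}(x_i)-\alpha\lambda\|g_i\|^2.
$$

Then every accumulation point of $\{x_i\}$ is stationary.

**Proof.** Suppose that $\hat x$ is an accumulation point with $\Theta(\hat x)>0$. The choice $w=\mu(pF(x))$ in (2) gives

$$
\Theta(x)\le(\log q)/p+\tfrac12\|\nabla\psi_p(x)\|^2.
$$

Hence, for some $\epsilon>0$ and all large $p$, we have $\|\nabla\psi_p\|\ge\epsilon$ on the closed ball $U$ of radius $2\epsilon$ around $\hat x$.

The function $\psi_p$ is nonincreasing in $p$, and $0\le\psi_p-\psi\le(\log q)/p$ (Ref. 1, Section 2). So $\psi_{p_i}(x_i)$ is eventually nonincreasing and tends to $\psi(\hat x)$. Consequently, $\sum_i\lambda_i\|g_i\|^2<\infty$, and the steps that start in $U$ have finite total length. The sequence comes within $\epsilon$ of $\hat x$ infinitely often, so it eventually stays in $U$. It follows that $\sum_i\lambda_i<\infty$.

On the unit neighborhood of $U$, let $K$ bound the gradients $\nabla f^j$, and let $\varpi$ be a common modulus of continuity for them. Differentiation gives $\|\mu(u)-\mu(u')\|_1\le2\|u-u'\|_\infty$. Along a step from $U$ of length at most $\lambda K\le1$, the gradient of $\psi_p$ therefore changes by at most $\varpi(\lambda K)+2pK^3\lambda$.

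For large $p$ and $\lambda\le(1-\alpha)\epsilon/(4K^3p)$, this change is at most $(1-\alpha)\epsilon$. The Armijo test then holds by the mean value theorem. Thus $\lambda_i\ge\beta(1-\alpha)\epsilon/(4K^3p_i)$ for large $i$, which contradicts $\sum_i\lambda_i<\infty$. □

Every infinite run of the gradient algorithm of Ref. 1 that has an accumulation point satisfies the conditions on $\{p_i\}$. By construction, its parameters are eventually nondecreasing and $O(i)$, and they either diverge or become constant. If they became constant, the standard convergence theorem for the Armijo method on a $C^1$ function would give $g_i\to0$ along a subsequence. The test (18) of Ref. 1 would then force another increase.

That rule cannot, however, give the rate of Corollary 3.1.

**Example 4.1.** Let $\psi(x)=\max\{x,-2x\}$ on $\mathbb R$, which has quadratic growth at its minimizer $0$. Then

$$
\psi_p'(x)=\frac{e^{3px}-2}{e^{3px}+1}.
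$$

The convergence proofs in Ref. 1 establish $\liminf_i|\psi_{p_i}'(x_i)|=0$. Any sequence with this property has $p_ix_i\to(\log2)/3$ along a subsequence. If also $p_i=O(i)$, then $\limsup_i\,i|x_i|>0$. In contrast, Algorithm 3.1 converges R-linearly on this problem from every starting point, by Remark 3.2, Theorem 3.1(i), and Corollary 3.1.

## 5. Concluding Remarks

For locally Lipschitz gradients and bounded iterates, adaptive smoothing combined with a modified BFGS update attains the same orders of convergence as the first-order methods that solve a quadratic program at each step. For $C^2$ data, this includes R-linear convergence under quadratic growth alone.

The rate analysis uses the logarithmic correction in (4), the step restriction (14b), and the modifications (15)–(16). It does not cover $\nu=0$ or the unmodified BFGS method. The parameter values were chosen to make the proofs short and are conservative, and we have not tested the algorithm numerically.
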